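# A short proof of the approximation error function inequality for mixtures of kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scovel, Hush, Steinwart, and Theiler proved that the approximation error function of a mixture of kernels is at most the mixture of the approximation error functions of its components. We give a short proof under weaker assumptions. For an affine risk the underlying inequality is an identity, by Fubini's theorem, and one separating hyperplane reduces every continuous convex risk to that case. The proof needs no description of the reproducing kernel Hilbert space (RKHS) of the mixture, no vector-valued integration, and no measurable selection.

## 1 Introduction

Learning rates for support vector machines depend on how well the regularized problem approximates the unregularized one. For the Gaussian kernels $k_t(x,x') = e^{-t^2\|x-x'\|^2}$ good bounds of this kind are available, see [13] and [12, Ch. 8]. By Schoenberg's theorem [9], a continuous radial function that is a kernel in every dimension, such as $e^{-\alpha\|x-x'\|}$, is a mixture

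$$k_\mu(x,x') = \int_{[0,\infty)} k_t(x,x')\,d\mu(t) \tag{1}$$

of Gaussian kernels. Scovel et al. [11] carried the Gaussian bounds over to these *radial kernels*. Their main result [11, Thm. 3.4 and Cor. 3.5] concerns a general family of kernels, a probability measure $\mu$, and a continuous convex risk on $L_2(\nu)$. It says that the minimal regularized risks satisfy Jensen's inequality in the kernel. Consequently, if almost every component can approach the Bayes risk, the approximation error functions satisfy

$$A_{k_\mu}(\lambda) \le \int A_{k_t}(\lambda)\,d\mu(t), \qquad \lambda \ge 0. \tag{2}$$

The proof in [11] averages the minimizers of the component problems. To do so it represents the RKHS of $k_\mu$ through a Lebesgue–Bochner space and identifies pointwise integrals with Bochner integrals by a theorem of Dunford and Schwartz. It then proves Jensen's inequality for Bochner integrals, and obtains measurable minimizers from Carathéodory's lemma and Aumann's selection principle. We know of no other proof of the result in this generality.

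Here we integrate only real-valued functions, and all of these steps disappear. The minimal regularized risk is a supremum of expressions

$$c - \frac{1}{4\lambda}\iint k(x,x')g(x)g(x')\,d\nu(x)\,d\nu(x')$$

over a set of pairs $(g,c)$ that does not depend on $k$. Each expression commutes with mixing, which gives the inequality. Countably many pairs suffice, which gives the measurability of the integrand. The tools are separation, Fubini's theorem, and monotone convergence, each of which the proof in [11] also needs in some form. Since our assumptions involve only the kernels, the feature map estimates used in [11, Thm. 4.1] to treat radial kernels become unnecessary as well.

The underlying idea is borrowed from the literature on learning the kernel from a finite sample. There duality shows that the optimal empirical value is a convex function of the Gram matrix. See Lanckriet et al. [6], Micchelli and Pontil [7], Argyriou et al. [1], who treat continuously parameterized kernels, Rifkin and Lippert [8], and the account in [3, Sec. 2]. Our supremum formula is the $L_2(\nu)$ counterpart of theirs. It is a case of Fenchel–Rockafellar duality, and we prove it in full by the classical separation argument, cf. [4, Thm. 1.12]. Our contribution is to show that this one formula yields the whole theorem of [11], measurability included.

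We now fix notation. A *kernel* on a set $X$ is a symmetric positive semidefinite function $k: X\times X\to\mathbb R$. Its RKHS $H_k$ is the Hilbert space of functions on $X$ in which the $k(\cdot,x)$ span a dense subspace and $f(x)=\langle f,k(\cdot,x)\rangle_{H_k}$, see [2]. By the Cauchy–Schwarz inequality,

$$f(x)^2\le \|f\|_{H_k}^2\,k(x,x), \qquad k(x,x')^2\le k(x,x)\,k(x',x'). \tag{3}$$

We write $\mathbb E_{t\sim\mu}$ for integration with respect to $\mu$. The only result from convex analysis that we use is the following form of the separation theorem [4, Lem. 1.3].

**Theorem 1.1** *Let $U$ be a nonempty open convex subset of a real Hilbert space $E$ with $0\notin U$. Then there is a $z\in E$ such that $\langle z,y\rangle_E>0$ for all $y\in U$.*

## 2 The minimal regularized risk of a kernel

Let $(X,\mathcal A,\nu)$ be a $\sigma$-finite measure space, let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\nu)$, and let $\mathcal R:L_2(\nu)\to\mathbb R$ be continuous and convex. Call a kernel $k$ on $X$ *admissible* if it is $\mathcal A\otimes\mathcal A$-measurable and $\int k(x,x)\,d\nu(x)<\infty$.

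For such a kernel, every $f\in H_k$ is a pointwise limit of linear combinations of the $k(\cdot,x)$ and hence is measurable. By (3), sending $f$ to its equivalence class defines a bounded operator $I_k:H_k\to L_2(\nu)$. It need not be injective, but we write $f$ for $I_kf$ when the meaning is clear. For $\lambda\ge0$ define

$$\mathcal R^*_{\lambda,k}:=\inf_{f\in H_k}\big(\lambda\|f\|_{H_k}^2+\mathcal R(f)\big),\qquad A_k(\lambda):=\mathcal R^*_{\lambda,k}-\mathcal R^*_{0,k},$$

where $A_k(0):=0$ even if $\mathcal R^*_{0,k}=-\infty$. Taking $f=0$ shows that $\mathcal R^*_{\lambda,k}\le\mathcal R(0)$.

For a linear risk the infimum can be computed from the quadratic form

$$Q_k(g):=\iint k(x,x')g(x)g(x')\,d\nu(x)\,d\nu(x'),\qquad g\in L_2(\nu).$$

**Lemma 2.1** *Let $k$ be admissible and $\lambda>0$. Then $Q_k$ is continuous on $L_2(\nu)$ and*

$$\min_{f\in H_k}\big(\lambda\|f\|_{H_k}^2+\langle g,f\rangle\big)=-\frac{Q_k(g)}{4\lambda},\qquad g\in L_2(\nu).$$

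To pass from linear risks to $\mathcal R$, consider its set of affine minorants

$$M:=\big\{(g,c)\in L_2(\nu)\times\mathbb R \;:\; \langle g,u\rangle+c\le\mathcal R(u)\text{ for all }u\in L_2(\nu)\big\}.$$

**Lemma 2.2** *Let $k$ be admissible and $\lambda>0$. Then $\mathcal R^*_{\lambda,k}$ is finite and*

$$\mathcal R^*_{\lambda,k}=\sup_{(g,c)\in M}\Big(c-\frac{Q_k(g)}{4\lambda}\Big). \tag{4}$$

## 3 The inequality for mixtures

For a family $(k_t)_{t\in T}$ of kernels, define $k_\mu:=\mathbb E_{t\sim\mu}k_t$ pointwise. In subscripts we shorten $k_t$ and $k_\mu$ to $t$ and $\mu$.

**Theorem 3.1** *Let $\nu$ and $\mathcal R$ be as in Section 2, let $(T,\Sigma,\mu)$ be a probability space, and let $(k_t)_{t\in T}$ be admissible kernels such that*

*i) the function $(t,x,x')\mapsto k_t(x,x')$ is $\Sigma\otimes\mathcal A\otimes\mathcal A$-measurable,*

*ii) the function $x\mapsto\mathbb E_{t\sim\mu}k_t(x,x)$ is finite everywhere and $\nu$-integrable.*

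*Then $k_\mu$ is an admissible kernel. For every $\lambda\ge0$, the function $t\mapsto\mathcal R^*_{\lambda,t}$ is $\Sigma$-measurable and bounded above, and*

$$\mathcal R^*_{\lambda,\mu}\le\mathbb E_{t\sim\mu}\mathcal R^*_{\lambda,t}. \tag{5}$$

Let $\mathcal R^*:=\inf_{u\in L_2(\nu)}\mathcal R(u)$ be the Bayes risk. Subtracting it from (5) gives (2).

**Corollary 3.2** *In the situation of Theorem 3.1, assume that $\mathcal R^*_{0,t}=\mathcal R^*$ for $\mu$-almost all $t$. Then $\mathcal R^*_{0,\mu}=\mathcal R^*$ and*

$$A_\mu(\lambda)\le\mathbb E_{t\sim\mu}A_t(\lambda),\qquad\lambda\ge0.$$

**Remark 3.3** These statements contain [11, Thm. 3.4 and Cor. 3.5]. There $\mu$, $\nu$, and $\mathcal R$ are as above, and $k_t(x,x')=\langle\Phi_t(x),\Phi_t(x')\rangle_{\mathcal H}$ for a weakly measurable map $(t,x)\mapsto\Phi_t(x)$ into a separable Hilbert space $\mathcal H$. For an orthonormal basis $(e_n)$ of $\mathcal H$, the expansion

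$$k_t(x,x')=\sum_n\langle\Phi_t(x),e_n\rangle_{\mathcal H}\,\langle\Phi_t(x'),e_n\rangle_{\mathcal H}$$

gives i). It is also assumed there that $k_t(x,x)=\|\Phi_t(x)\|^2_{\mathcal H}$ is integrable in each of $t$ and $x$ separately and in both jointly. This gives admissibility and ii). We do not need the further assumptions that $X$ is a Suslin space and that a certain operator-valued map is measurable.

## 4 Radial kernels

For the Gaussian family the assumptions of Theorem 3.1 hold by inspection.

**Corollary 4.1** *Let $\nu$ be a finite Borel measure on a Borel set $X\subset\mathbb R^d$, let $\mathcal R:L_2(\nu)\to\mathbb R$ be continuous and convex, and let $k_\mu$ be a radial kernel (1) with $k_\mu(x,x)=1$. Then (5) holds for all $\lambda\ge0$. If moreover $\mu(\{0\})=0$, then $\mathcal R^*_{0,\mu}=\mathcal R^*$ and (2) holds.*

By dominated convergence, $\mu(\{0\})=0$ means that $k_\mu(x,x')\to0$ as $\|x-x'\|\to\infty$ in $\mathbb R^d$. The corollary therefore covers parts iv) and v) of [11, Thm. 4.1]. In particular it applies to the hinge risk with the exponential kernel or Student's kernel.

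## 5 Proofs

**Proof of Lemma 2.1:** Let $w:=I_k^*g\in H_k$. As in [12, Thm. 4.26], the reproducing property gives $w(x)=\langle w,k(\cdot,x)\rangle_{H_k}=\langle g,k(\cdot,x)\rangle$. Hence

$$Q_k(g)=\langle g,w\rangle=\|w\|_{H_k}^2,$$

which depends continuously on $g$. Since $\langle g,f\rangle=\langle w,f\rangle_{H_k}$, completing the square yields

$$\lambda\|f\|_{H_k}^2+\langle g,f\rangle=\lambda\Big\|f+\frac{w}{2\lambda}\Big\|_{H_k}^2-\frac{Q_k(g)}{4\lambda}.$$

The first term on the right vanishes at $f=-w/(2\lambda)$. ■

**Proof of Lemma 2.2:** Write $r:=\mathcal R^*_{\lambda,k}$. Replacing $\mathcal R$ by an affine minorant cannot increase the infimum, so Lemma 2.1 gives "$\ge$" in (4). For the converse we may assume that $r>-\infty$. Consider

$$U:=\big\{(u-f,\,s)\;:\;u\in L_2(\nu),\ f\in H_k,\ s>\lambda\|f\|_{H_k}^2+\mathcal R(u)-r\big\}\subset L_2(\nu)\times\mathbb R.$$

This set is a linear image of a convex set of triples $(u,f,s)$, so it is convex. By the continuity of $\mathcal R$, each fixed $f$ contributes an open set, so $U$ is open. By the definition of $r$ we have $(0,0)\notin U$ and $(0,1)\in U$.

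Let $z$ be given by Theorem 1.1. Since $(0,1)\in U$, its last coordinate is positive, and after scaling we can write $z=(-g,1)$. Thus $s>\langle g,v\rangle$ for all $(v,s)\in U$. Letting $s$ decrease to its lower bound, we obtain

$$\mathcal R(u)\ge\langle g,u\rangle+r-\big(\lambda\|f\|_{H_k}^2+\langle g,f\rangle\big),\qquad u\in L_2(\nu),\ f\in H_k.$$

With the minimizing $f$ from Lemma 2.1, this says that $(g,c)\in M$ for $c:=r+Q_k(g)/(4\lambda)$, which proves (4). Finally, (4) for the zero kernel shows that $M\neq\emptyset$, so $r$ is finite for every $k$. ■

**Proof of Theorem 3.1:** We may assume that $L_2(\nu)$ is separable. Indeed, each set $\{(t,x,x'):k_t(x,x')>q\}$ with $q\in\mathbb Q$ lies in a $\sigma$-algebra generated by countably many measurable rectangles. So i) remains true for some countably generated $\mathcal A_0\subset\mathcal A$, which we choose to contain a countable cover of $X$ by sets of finite measure. Passing to $\mathcal A_0$ and restricting $\mathcal R$ makes $L_2(\nu)$ separable, and changes neither the assumptions nor the minimal risks.

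By (3) and ii), the integral defining $k_\mu$ converges absolutely. Symmetry and positive semidefiniteness pass to the integral, and $k_\mu$ is admissible by Fubini's theorem and ii). For $g\in L_2(\nu)$, (3) and the Cauchy–Schwarz inequality give

$$\mathbb E_{t\sim\mu}\iint|k_t(x,x')g(x)g(x')|\,d\nu(x)\,d\nu(x')\le\|g\|_{L_2(\nu)}^2\;\mathbb E_{t\sim\mu}\int k_t(x,x)\,d\nu(x)<\infty.$$

By Fubini's theorem, $t\mapsto Q_t(g)$ is therefore measurable and $Q_\mu(g)=\mathbb E_{t\sim\mu}Q_t(g)$.

Let $\lambda>0$. Since every $Q_t$ is continuous, the supremum in (4) can be taken over one countable dense subset of $M$ for all $t$. Hence $t\mapsto\mathcal R^*_{\lambda,t}$ is measurable. It is bounded above by $\mathcal R(0)$, and two applications of (4) give

$$\mathcal R^*_{\lambda,\mu}=\sup_{(g,c)\in M}\mathbb E_{t\sim\mu}\Big(c-\frac{Q_t(g)}{4\lambda}\Big)\le\mathbb E_{t\sim\mu}\sup_{(g,c)\in M}\Big(c-\frac{Q_t(g)}{4\lambda}\Big)=\mathbb E_{t\sim\mu}\mathcal R^*_{\lambda,t}.$$

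For $\lambda=0$, exchanging the infima over $n$ and $f$ shows that $\mathcal R^*_{1/n,t}\downarrow\mathcal R^*_{0,t}$. So $t\mapsto\mathcal R^*_{0,t}$ is measurable, and monotone convergence for the nonnegative functions $\mathcal R(0)-\mathcal R^*_{1/n,t}$ yields

$$\mathcal R^*_{0,\mu}\le\mathcal R^*_{1/n,\mu}\le\mathbb E_{t\sim\mu}\mathcal R^*_{1/n,t}\longrightarrow\mathbb E_{t\sim\mu}\mathcal R^*_{0,t}.$$

This is (5) for $\lambda=0$. ■

**Proof of Corollary 3.2:** This last step is the same as in [11]. By (5) with $\lambda=0$ we have $\mathcal R^*\le\mathcal R^*_{0,\mu}\le\mathcal R^*$. If $\mathcal R^*$ is finite, subtract it from both sides of (5). If $\mathcal R^*=-\infty$, both sides of the asserted inequality are $+\infty$ for $\lambda>0$ and $0$ for $\lambda=0$. ■

**Proof of Corollary 4.1:** The function $(t,x,x')\mapsto e^{-t^2\|x-x'\|^2}$ is continuous and equals $1$ for $x=x'$. Hence $\mu$ is a probability measure and Theorem 3.1 applies.

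For the second assertion we recall why $H_t$ is dense in $L_2(\nu)$ for $t>0$, cf. [12, Thm. 4.63]. Let $\gamma$ be the centered normal distribution on $\mathbb R^d$ with covariance $2t^2\,\mathrm{Id}$, so that $k_t(x,x')=\mathbb E_{\omega\sim\gamma}e^{i\omega\cdot(x-x')}$. If $g\in L_2(\nu)$ is orthogonal to $H_t$, then

$$0=Q_t(g)=\mathbb E_{\omega\sim\gamma}\Big|\int e^{i\omega\cdot x}g(x)\,d\nu(x)\Big|^2.$$

The Fourier transform of the finite signed measure $g\,d\nu$ is continuous, so it vanishes identically, and $g=0$. Density and the continuity of $\mathcal R$ give $\mathcal R^*_{0,t}=\mathcal R^*$ for all $t>0$, and Corollary 3.2 applies. ■

## 6 Appendix

The description of $H_\mu$ in [11, Thm. 2.2] was not used above, but it is of interest in itself. Versions for direct integrals are due to Schwartz [10] and to Hotz and Telschow [5]. In [11], the first formula in (6) below is derived as it is here, while the second rests on a measurable selection argument for Suslin $X$ and separable $\mathcal H$. An affine minorant removes that argument too, along with both assumptions.

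**Theorem 6.1** *Let $(T,\Sigma,\mu)$ be a measure space, $X$ a set, and $\mathcal H$ a Hilbert space. Let $k_t(x,x')=\langle\Phi_t(x),\Phi_t(x')\rangle_{\mathcal H}$, where for each $x$ the function $\Psi_x:t\mapsto\Phi_t(x)$ belongs to the Lebesgue–Bochner space $L_2(\mu,\mathcal H)$. For $\mathfrak f\in L_2(\mu,\mathcal H)$ put $f_t:=\langle\mathfrak f(t),\Phi_t(\cdot)\rangle_{\mathcal H}\in H_t$. Then $H_\mu$ consists of the pointwise integrals $f=\mathbb E_{t\sim\mu}f_t$, and*

$$\|f\|_{H_\mu}^2=\min_{\mathfrak f}\mathbb E_{t\sim\mu}\|\mathfrak f(t)\|_{\mathcal H}^2=\min_{\mathfrak f}\mathbb E_{t\sim\mu}\|f_t\|_{H_t}^2, \tag{6}$$

*where $\mathfrak f$ ranges over all elements representing $f$. The last integral may be read as either an inner or an outer integral. Its minimum is attained at an element whose integrand agrees almost everywhere with a measurable function.*

**Proof:** We use the standard description of an RKHS by a feature map [12, Thm. 4.21 and its proof]. If $k(x,x')=\langle\Phi(x),\Phi(x')\rangle_H$, then $h\mapsto\langle h,\Phi(\cdot)\rangle_H$ maps the closed span of $\Phi(X)$ isometrically onto $H_k$ and vanishes on its orthogonal complement.

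We have $\langle\Psi_x,\Psi_{x'}\rangle_{L_2(\mu,\mathcal H)}=k_\mu(x,x')$ and $\langle\mathfrak f,\Psi_x\rangle_{L_2(\mu,\mathcal H)}=\mathbb E_{t\sim\mu}f_t(x)$. This gives the description of $H_\mu$ and the first equality in (6). It also shows that the minimizer $\mathfrak g$ lies in the closed span of the $\Psi_x$, and that $\mathfrak f-\mathfrak g\perp\mathfrak g$ whenever $\mathfrak f$ represents $f$.

Let $P_t$ be the orthogonal projection onto the closed span of $\Phi_t(X)$. Some sequence of linear combinations of the $\Psi_x$ converges to $\mathfrak g$ in $L_2(\mu,\mathcal H)$, and a subsequence converges almost everywhere. Hence $P_t\mathfrak g(t)=\mathfrak g(t)$ for almost all $t$. For these $t$ and every $\mathfrak f$ representing $f$,

$$\|f_t\|_{H_t}^2=\|P_t\mathfrak f(t)\|_{\mathcal H}^2\ge2\langle\mathfrak f(t),\mathfrak g(t)\rangle_{\mathcal H}-\|\mathfrak g(t)\|_{\mathcal H}^2,$$

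with equality for $\mathfrak f=\mathfrak g$. The right side is integrable, with integral $\|\mathfrak g\|^2_{L_2(\mu,\mathcal H)}=\|f\|_{H_\mu}^2$. ■
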